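# On Semidefinite Least Squares and the Complexity of Bounded-Degree Polynomial Calculus over the Integers and the Rationals

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact semidefinite formulation of satisfiability has exponential size. Bounding the degree gives two substitutes of polynomial dimension: a semidefinite least squares problem, and polynomial calculus, which derives by linear algebra equations that every feasible matrix must satisfy. We study the complexity of the second. For every fixed $d\ge3$, it is coNP-hard to decide whether a 3-CNF formula has a polynomial calculus refutation of degree $d$ over the integers. Over the rationals, the same problem is polynomial-time Turing equivalent to polynomial identity testing. Moreover, there are 6-CNF formulas in $n$ variables that have rational refutations of degree 6 with polynomially many monomials, but whose rational refutations of any degree take $2^{\Omega(n^{1/9})}$ bits. This answers a question of Hakoniemi for polynomial calculus. All three results come from an encoding of systems of quadratic equations as 3-CNF formulas. The encoding preserves refutations, turns solutions in fields of zero or large characteristic into degree lower bounds, and turns bounded approximate real solutions into upper bounds on the semidefinite least squares residual.

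## 1 Introduction

A satisfiable formula in conjunctive normal form (CNF) has a short certificate, namely a satisfying assignment. Certifying unsatisfiability is harder. One approach writes the clauses as polynomial equations, linearizes the monomials, and certifies the infeasibility of the resulting convex problem.

Building on Lasserre's hierarchy [15], Anjos and Vieira [2, 3] studied an exact formulation of this kind as a semidefinite optimization problem (SDP). In [3] they attach to it a semidefinite least squares (SLS) problem, whose residual certifies unsatisfiability and assigns weights to the clauses. The certificate is numerically meaningful: for an unsatisfiable formula in $N$ variables, the residual is at least $2^{-N}$ [3, Theorem 2.1]. The obstacle they point to is the exponential number of variables.

The usual remedy is to keep only the monomials of bounded degree. One can then solve the truncated SLS problem. One can also use linear algebra alone, by repeatedly multiplying the known equations by variables and eliminating. The second procedure is the polynomial calculus (PC) of Clegg, Edmonds and Impagliazzo [7], and every equation that it derives lies in the kernel of every feasible matrix (Lemma 1.1). Over any field, it finds a refutation of degree $d$, if there is one, in $N^{O(d)}$ field operations. Over a fixed finite field this is polynomial time for fixed $d$.

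In characteristic zero the numbers may grow, as noted in [10]. O'Donnell [16] and Raghavendra and Weitz [19] found polynomial systems whose low-degree semidefinite certificates need doubly exponential coefficients. Hakoniemi [12] gave a system in Boolean variables that has a PC refutation of degree two but no rational refutation of subexponential bit size. None of these systems comes from a CNF formula, and Hakoniemi asked whether the phenomenon can occur for such formulas. Bortolotti, Mastrolilli and Vargas [6] excluded it for some tractable classes, including Horn and 2-CNF formulas. The known hardness of finding short PC refutations [9] does not concern refutations of fixed degree.

This paper shows that clauses offer no protection against these difficulties, and that the difficulties go beyond the cost of writing a refutation down. With no restriction on the coefficients of a refutation, we prove the following.

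- For every fixed $d\ge3$, deciding whether a 3-CNF formula has a refutation of degree $d$ over $\mathbb Z$ is coNP-hard. So is deciding whether it has one over every field (Theorem 6.1).
- For every fixed $d\ge3$, the same problem over $\mathbb Q$ is polynomial-time Turing equivalent to polynomial identity testing (Theorem 6.2). A deterministic polynomial-time algorithm for it would therefore imply new circuit lower bounds [14].
- There are 6-CNF formulas with refutations over $\mathbb Q$ of degree 6 and polynomially many monomials, all of whose refutations over $\mathbb Q$ have exponential bit size (Theorem 6.3).

The common source is a 3-CNF formula $F(P,M)$ that simulates an arbitrary system $P$ of quadratic equations with small integer coefficients. Each unknown is a difference of two cardinalities, and each equation asserts that a bijection exists. Reasoning of bounded degree can derive the equations of $P$, but cannot detect that the cardinalities are integers.

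Several ingredients come from earlier work. Representing a number by a sum of Boolean variables, with Grigoriev's functional [11], is the idea of [19, 12]. Evaluating symmetric moments at non-integer parameters is the method of [11, 18]. Our positivity proof uses a partition algebra [13] at a real parameter, in the spirit of Deligne [8]. Representations of the symmetric group were applied to algebraic proofs in [20]. The number theory in Theorem 6.1 adapts a reduction of Plaisted [17]. Our contribution is the encoding by clauses, its analysis, and the consequences above.

After the definitions in Section 1.1, Section 2 constructs the formula, and Section 3 associates a linear functional with a solution of $P$. Section 4 uses this functional to prove degree lower bounds, and Section 5 uses it to bound the SLS residual. The main results are in Section 6, followed by two examples in Section 7 and open questions in Section 8.

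### 1.1 Two Truncations of the Exact Formulation

Let $F$ be a CNF formula in variables $v_1,\dots,v_N$ with values in $\{0,1\}$. It is a $k$-CNF formula if every clause has at most $k$ literals. For a clause $C$, let $p_C$ be the product of $1-v$ over its positive literals $v$ and of $v$ over its negative literals $\bar v$. Thus $p_C$ equals 1 where $C$ is false and 0 elsewhere. We write $(t)_u=t(t-1)\cdots(t-u+1)$.

**Definition 1.1.** Let $R$ be a commutative ring. A *PC derivation over $R$* is a sequence of polynomials, called lines. Each line is one of the following:

- an axiom;
- $ap+bq$, for earlier lines $p,q$ and scalars $a,b\in R$;
- $vp$, for an earlier line $p$ and a variable $v$.

A *refutation* is a derivation of $1$. It has *degree $d$* if every line has degree at most $d$. The axioms of $F$ are the polynomials $p_C$ and $v^2-v$. The axioms of a system of polynomial equations are its polynomials alone.

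The *bit size* of a derivation over $\mathbb Q$ is the total length, in binary, of its lines and scalars. Our lower bound on bit size also holds if, as in [12], one allows additional variables $\bar v$ with the axioms $v+\bar v-1$.

**Definition 1.2.** Let $F$ be a 3-CNF formula and $D\ge3$. Let $\Omega_{N,D}$ be the set of linear functionals $\Lambda$ on the real functions of degree at most $2D$ on $\{0,1\}^N$ such that $\Lambda(1)=1$ and $\Lambda(p^2)\ge0$ whenever $\deg p\le D$. Put $q_C(\Lambda)=2^{|C|}\Lambda(p_C)$. The *SLS residual at level $D$* is
$$\operatorname{res}_D(F)=\min_{\Lambda\in\Omega_{N,D}}\Big(\sum_{C\in F}q_C(\Lambda)^2\Big)^{1/2}.$$

With $\chi_I=\prod_{i\in I}(2v_i-1)$, the matrix $Y_{I,J}=\Lambda(\chi_I\chi_J)$, $|I|,|J|\le D$, is the truncation of the matrix variable in [3]. For $D=N$ we recover the SLS problem of that paper.

The link between the two definitions is the following observation, essentially due to Berkholz [5].

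**Lemma 1.1.** *For $\Lambda\in\Omega_{N,D}$, the map $\|p\|=\Lambda(p^2)^{1/2}$ is a seminorm on the functions of degree at most $D$. It satisfies $\|1\|=1$ and $\|p_C\|^2\le q_C(\Lambda)$. If $\deg p<D$, then $\|vp\|\le\|p\|$ and $\|(1-v)p\|\le\|p\|$. In particular, if every $q_C(\Lambda)$ is zero, then $\|p\|=0$ for every line $p$ of a real derivation of degree $D$.*

*Proof.* The form $\Lambda(pq)$ is positive semidefinite. On $\{0,1\}^N$ we have $p_C^2=p_C$ and $p^2=(vp)^2+((1-v)p)^2$. The last claim follows by induction on the derivation. □

## 2 A CNF Formula for a System of Quadratic Equations

Let $P=(P_1,\dots,P_m)$, $m\ge1$, be polynomials of degree at most two in $\mathbb Z[\xi_1,\dots,\xi_r]$. The *size* $s$ of $P$ is $r+m$ plus the sum of the absolute values of all coefficients.

Introduce unknowns $n=(n_0,\dots,n_r)$ and write
$$P_j(n_1-n_0,\dots,n_r-n_0)=P_j^+(n)-P_j^-(n)\tag{1}$$
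by separating the positive and negative terms and then adding $n_0$ to both parts. Thus $P_j^+$ and $P_j^-$ have nonnegative coefficients, and both contain $n_0$. We regard a term with coefficient $c$ as $c$ terms with coefficient one, each with its own *label*. There are at most $4s$ labels in all.

Fix a positive integer $M$. Take Boolean variables $x_{i,l}$ for $0\le i\le r$ and $1\le l\le M$, and put $n_i(x)=\sum_l x_{i,l}$. Expanding without collecting terms gives
$$P_j^+(n(x))=\sum_{\alpha\in A_j}a_\alpha,\qquad P_j^-(n(x))=\sum_{\beta\in B_j}b_\beta .\tag{2}$$
Each $a_\alpha$ and $b_\beta$ is a product of at most two of the variables $x_{i,l}$. Each index $\alpha$ or $\beta$ consists of a label and at most two elements of $\{1,\dots,M\}$.

**Definition 2.1.** For each $j$, take Boolean variables $f_{\alpha\beta}$ with $\alpha\in A_j$ and $\beta\in B_j$. Enumerate $B_j$ as $\beta_1,\beta_2,\dots$. For each $\alpha\in A_j$, take further Boolean variables $g_\alpha$ and $e_{\alpha,u}$, and impose the integer equations
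$$g_\alpha=a_\alpha,\qquad e_{\alpha,0}=0,\qquad e_{\alpha,u}=e_{\alpha,u-1}+f_{\alpha\beta_u}\quad(1\le u\le|B_j|),\tag{3}$$
$$e_{\alpha,|B_j|}=g_\alpha .\tag{4}$$
Do the same for each $\beta\in B_j$, with the roles of $A_j$ and $B_j$ exchanged. Each equation involves at most three variables. The 3-CNF formula $F(P,M)$ has one clause excluding each assignment to these variables that violates the equation.

The formula says that $f$ is a bijection between $\{\alpha\in A_j:a_\alpha=1\}$ and $\{\beta\in B_j:b_\beta=1\}$, for every $j$. It has $N=O(s^2M^4)$ variables and at most $16N$ clauses, and it can be written down in time polynomial in $s$ and $M$.

**Example 2.1.** For $P_1=2\xi_1-1$ we get $P_1^+=2n_1+n_0$ and $P_1^-=3n_0+1$. These cardinalities have different parities, so the formula is unsatisfiable. Nevertheless, Theorem 4.1 will show that the rational solution $\xi_1=1/2$ prevents a refutation of small degree over $\mathbb Q$ when $M$ is large.

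Write $\lambda_i=n_i(x)-n_0(x)$.

**Theorem 2.1.** *Let $R$ be a commutative ring. If $p(\xi)$ has a derivation from $P$ of degree $d$ over $R$, then $p(\lambda)$ has a derivation from $F(P,M)$ of degree $\max\{d,3\}$ over $R$. Its number of lines is polynomial in $N$ and in the original number of lines.*

*Proof.* Write an equation from (3) or (4) as a multilinear integer polynomial. By interpolation, this polynomial is an integer combination of the polynomials $p_C$ of its clauses. If $a_\alpha$ or $b_\beta$ is a square, one Boolean axiom accounts for the difference from its multilinear form.

Adding the equations for all $\alpha\in A_j$ derives $\sum_\alpha a_\alpha-\sum_{\alpha,\beta}f_{\alpha\beta}$. In the same way we derive $\sum_\beta b_\beta-\sum_{\alpha,\beta}f_{\alpha\beta}$. By (1) and (2), the difference is $P_j(\lambda)$.

Now substitute $\lambda$ for $\xi$ in the given derivation. A multiplication by $\lambda_i$ is a linear combination of $2M$ multiplications by variables, and the degree does not increase. □

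## 3 A Linear Functional from a Solution

Let $K$ be a field whose characteristic is zero or greater than $M$. Let $\mathcal S$ be the ring of $K$-valued functions on the Boolean pairs $(x,f)$ in which, for each $j$, the vector $f$ describes a matching between $A_j$ and $B_j$. The matchings need not be perfect and need not be related to $x$.

A basis of $\mathcal S$ consists of the monomials $x_Sf_\sigma$, where $x_S$ is a multilinear monomial in $x$ and $\sigma=(\sigma_1,\dots,\sigma_m)$ is a tuple of matchings. Let $\mathcal S_k$ be the span of the basis monomials of degree at most $k$. Put
$$\operatorname{row}_\alpha=\sum_\beta f_{\alpha\beta},\qquad \operatorname{col}_\beta=\sum_\alpha f_{\alpha\beta}.$$
We call $\operatorname{row}_\alpha-a_\alpha$ and $\operatorname{col}_\beta-b_\beta$ the *core polynomials*.

The equations (3) and their counterparts for $\beta$ express every variable of $F(P,M)$ as a function in $\mathcal S_2$ with values in $\{0,1\}$. Let $\theta$ be the resulting ring homomorphism into $\mathcal S$. It sends every axiom to zero, except the two clauses of each equation (4), which it sends to
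$$-a_\alpha(\operatorname{row}_\alpha-a_\alpha)\quad\text{and}\quad\operatorname{row}_\alpha(\operatorname{row}_\alpha-a_\alpha),\tag{5}$$
and their counterparts for $\beta$.

Fix $\nu\in K^{r+1}$. If $x_S$ contains $u_i$ of the variables $x_{i,1},\dots,x_{i,M}$, define
$$L_0(x_S)=\prod_{i=0}^r\frac{(\nu_i)_{u_i}}{(M)_{u_i}},$$
and extend $L_0$ linearly to all functions of $x$.

**Lemma 3.1.** *If $H$ is a polynomial and $h$ is a function of $x$ with $\deg H+\deg h\le M$, then $L_0(H(n(x))\,h)=H(\nu)L_0(h)$.*

*Proof.* By linearity and induction, it suffices to treat $H=n_i$ and $h=x_S$ with $u_i<M$. Then
$$L_0(n_i(x)x_S)=\Big(u_i+(M-u_i)\frac{\nu_i-u_i}{M-u_i}\Big)L_0(x_S)=\nu_iL_0(x_S).\qquad\square$$

Put $\xi_i=\nu_i-\nu_0$ and $t_j=P_j^+(\nu)$. Assume that no $t_j$ equals an integer between $0$ and $M/4$. On the span of the monomials with $|\sigma_j|\le M/4$ for all $j$, define linear maps $E$ and $L$ by
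$$E(x_Sf_\sigma)=x_S\prod_{j=1}^m\frac{\prod_{(\alpha,\beta)\in\sigma_j}a_\alpha b_\beta}{(t_j)_{|\sigma_j|}},\qquad L=L_0\circ E.\tag{6}$$
This is the formula for the moments of uniformly random bijections between sets of size $t_j$, although $t_j$ need not be an integer. The map $E$ commutes with multiplication by functions of $x$, and $L(1)=1$.

**Lemma 3.2.** *Let $h=x_Sf_\sigma$ have degree at most $M/4-1$, and let $\alpha\in A_j$ and $\beta\in B_j$. Then $L((\operatorname{col}_\beta-b_\beta)h)=0$, and*
$$L((\operatorname{row}_\alpha-a_\alpha)h)=\begin{cases}0&\text{if }\sigma_j\text{ matches }\alpha,\\[2pt] -\dfrac{P_j(\xi)}{t_j-|\sigma_j|}\,L(a_\alpha h)&\text{otherwise.}\end{cases}$$

*Proof.* If $\alpha$ is matched, then $\operatorname{row}_\alpha h=h$ and $a_\alpha E(h)=E(h)$, which gives the first case.

Otherwise, put $u=|\sigma_j|$. Then $\operatorname{row}_\alpha h$ is the sum of $f_{\alpha\beta'}h$ over the unmatched $\beta'$. Each of the $u$ matched elements $\beta'$ satisfies $b_{\beta'}E(h)=E(h)$. Hence (2) gives
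$$E((\operatorname{row}_\alpha-a_\alpha)h)=a_\alpha E(h)\Big(\frac{P_j^-(n(x))-u}{t_j-u}-1\Big).$$
The degrees of the factors add up to at most $4\deg h+4\le M$. So Lemma 3.1 replaces $P_j^-(n(x))$ by $P_j^-(\nu)=t_j-P_j(\xi)$, which gives the second case.

For columns, the same computation has $P_j^+(\nu)=t_j$ in place of $P_j^-(\nu)$, and the result is zero. □

## 4 Degree Lower Bounds from Symmetry

When $\xi$ solves $P$, the functional $L$ vanishes on all multiples of the core polynomials of moderate degree. This does not yet rule out a PC refutation, because cancellation allows a line of small degree to be multiplied again and again. We use symmetry to bound the number of useful repetitions independently of $M$.

**Theorem 4.1.** *For every $d\ge3$ there is an integer $C_d$ with the following property. Let $M\ge C_ds^{8d}$, and let $K$ be a field whose characteristic is zero or greater than $M$. If $P$ has a solution in $K^r$, then $F(P,M)$ has no refutation of degree $d$ over $K$.*

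*Proof.* Put $\ell=(18s^2)^{4d}(16d)^{16d}$, and choose $C_d$ so that $M\ge8\ell+12$. A refutation over $K$ is also a refutation over the field $K(z)$ of rational functions, and we work over $K(z)$.

Let $\xi$ be the solution, and take $\nu_0=z$ and $\nu_i=z+\xi_i$. Each $t_j$ is a nonconstant polynomial in $z$, since its leading coefficient is an integer between $1$ and $4s\le M$. Hence $L$ is defined. By Lemma 3.2, it vanishes on the product of any core polynomial with any element of $\mathcal S_{2\ell+2}$.

Let $W_0$ be the span of the products of core polynomials with elements of $\mathcal S_2$, and put
$$W_{i+1}=W_i+\operatorname{span}\{hw:\ h\in\mathcal S_2,\ w\in W_i\cap\mathcal S_{2d-2}\}.$$
These are subspaces of $\mathcal S_{2d}$. By induction, $W_i$ is contained in the span of the products of core polynomials with elements of $\mathcal S_{2i+2}$. Therefore $L$ vanishes on $W_\ell$.

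We claim that $W_{\ell+1}=W_\ell$. The symmetric group $G$ on $\{1,\dots,M\}$ acts on the variables $x_{i,l}$ and on the indices $\alpha,\beta$, and hence on $\mathcal S$. It permutes the core polynomials and the basis of $\mathcal S_{2d}$. So every $W_i$ is a $G$-submodule of $\mathcal S_{2d}$.

By Maschke's theorem this module is semisimple. Its length is thus at most the dimension of its endomorphism algebra, which is the number of orbits of $G$ on ordered pairs of basis monomials.

Such a pair is described by $4d$ factors, each a variable or the constant 1. A factor has a type, which is a value of $i$, a pair of labels, or the constant. There are at most $18s^2$ types. A factor also carries at most four elements of $\{1,\dots,M\}$. The orbit is determined by the types and by the equalities among these at most $16d$ elements. Hence there are at most $\ell$ orbits.

The chain $W_0\subseteq W_1\subseteq\cdots$ therefore has at most $\ell$ strict inclusions. It is constant from its first equality on, which proves the claim.

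Finally, $\theta$ sends every line of a derivation of degree $d$ into $W_\ell$. For axioms this follows from (5), and for linear combinations it is clear. If $vp$ is a nonzero line, then $\deg p\le d-1$, so $\theta(p)\in W_\ell\cap\mathcal S_{2d-2}$ and $\theta(vp)\in W_{\ell+1}=W_\ell$. Since $L(1)=1$, no line equals $1$. □

## 5 The Semidefinite Least Squares Residual

We now take $K=\mathbb R$. We show that $L$ is nonnegative on squares when $\xi$ is a bounded solution, and nearly so when it is a bounded approximate solution. This gives information at degrees that are a fixed power of $N$, which Theorem 4.1 does not reach.

### 5.1 Technical Lemmas

We use the following result of Grigoriev [11].

**Lemma 5.1.** *Let $k$ be an integer and $\nu$ a real number with $k<\nu<M-k$. The linear functional on functions on $\{0,1\}^M$ that sends each multilinear monomial of degree $u$ to $(\nu)_u/(M)_u$ is nonnegative on the squares of functions of degree at most $k$.*

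Fix $k\ge1$. For a finite set $A$, let $A_*=A\cup\{*\}$. The *pattern* of a pair $(\mathbf i,\mathbf i')\in A_*^k\times A_*^k$ records which of its $2k$ entries equal $*$, and which of the other entries equal each other. Let $\Pi$ be the set of all patterns, so that $|\Pi|\le(2k+1)^{2k}$. For $\pi\in\Pi$, let $|\pi|$ be the number of distinct entries other than $*$, and let $\pi^T$ be the pattern obtained by exchanging $\mathbf i$ and $\mathbf i'$.

Suppose that $(a_\alpha)_{\alpha\in A}$ are functions with values in $\{0,1\}$, and put $a_*=1$. Define a matrix $O^A_\pi$ indexed by $A_*^k$ as follows. Its $(\mathbf i,\mathbf i')$ entry is $\prod_{u=1}^k a_{i_u}a_{i'_u}$ if the pair has pattern $\pi$, and zero otherwise.

**Lemma 5.2.** *There are polynomials $c_{\pi\pi'}^\rho$, independent of $A$ and of the $a_\alpha$, such that*
$$O^A_\pi O^A_{\pi'}=\sum_{\rho\in\Pi}c_{\pi\pi'}^\rho(T)\,O^A_\rho,\qquad\text{where }T=\sum_{\alpha\in A}a_\alpha .$$
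*Each $c_{\pi\pi'}^\rho(T)$ is either zero or $(T-|\rho|)_w$ for some $w\le k$.*

*Proof.* Evaluate all functions at a point, and consider an entry $(\mathbf i,\mathbf i'')$ with pattern $\rho$. Both sides vanish unless $a$ equals 1 on all entries of $\mathbf i$ and $\mathbf i''$. In that case the left side counts the tuples $\mathbf i'$, with $a$ equal to 1 on their entries, for which $(\mathbf i,\mathbf i')$ and $(\mathbf i',\mathbf i'')$ have patterns $\pi$ and $\pi'$.

The three patterns prescribe all equalities among the $3k$ entries. If they are inconsistent, the count is zero. Otherwise they leave $w\le k$ distinct new entries of $\mathbf i'$ to be chosen, which can be done in $(T-|\rho|)_w$ ways. □

**Lemma 5.3.** *For every real $t\ge2k$ there are real numbers $\kappa_{\pi\pi'}=\kappa_{\pi^T\pi'^T}$, with $\kappa_{\pi\pi'}^2\le|\Pi|^{1/2}(t+1)^k$, such that the polynomials*
$$H_{\rho\rho'}(T,T')=\sum_{\pi_1,\pi_1',\pi_2,\pi_2'}\kappa_{\pi_1\pi_1'}\,\kappa_{\pi_2\pi_2'}\,c^{\rho}_{\pi_1\pi_2}(T)\,c^{\rho'}_{\pi_1'\pi_2'}(T')$$
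*satisfy $H_{\rho\rho}(t,t)=1/(t)_{|\rho|}$, and $H_{\rho\rho'}(t,t)=0$ for $\rho\ne\rho'$.*

*Proof.* Let $\mathcal P$ be the real vector space with basis $(O_\pi)_{\pi\in\Pi}$. Give it the product with structure constants $c^\rho_{\pi\pi'}(t)$ and the involution $O_\pi^*=O_{\pi^T}$. Give it the inner product in which the basis is orthogonal and $\|O_\pi\|^2=(t)_{|\pi|}$. These squared norms are at least one, because $t\ge2k$.

When $t$ is an integer, take $|A|=t$ and all $a_\alpha=1$. Then $\mathcal P$ is an algebra of matrices, with transposition and the trace inner product. Consequently:

- the product is associative;
- the sum of the $O_\pi$ over the patterns with $\mathbf i=\mathbf i'$ is a unit, of squared norm $(t+1)^k$;
- $(XY)^*=Y^*X^*$ and $\langle XY,Y'\rangle=\langle Y,X^*Y'\rangle$.

These statements are polynomial identities in $t$, so they hold for every real $t$.

Let $\mathcal P\otimes\mathcal P$ act on itself by left multiplication. With the orthonormal basis $U_\pi=O_\pi/\|O_\pi\|$, put
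$$\gamma=\sum_\pi U_\pi\otimes U_\pi=\sum_\pi\frac{O_\pi\otimes O_\pi}{(t)_{|\pi|}} .$$
Then $\gamma^*=\gamma$, so $\gamma$ acts as a symmetric operator. For every $X\in\mathcal P$,
$$(X\otimes1)\gamma=\sum_{\pi,\rho}\langle XU_\pi,U_\rho\rangle\,U_\rho\otimes U_\pi=(1\otimes X^*)\gamma .$$
It follows that
$$\gamma^2=\sum_\pi(1\otimes U_\pi)(U_\pi\otimes1)\gamma=\zeta\gamma,\qquad\text{where }\zeta=1\otimes\sum_\pi U_\pi U_\pi^*.$$
The element $\zeta$ acts as a positive semidefinite operator. If $\gamma y=\mu y$ with $\mu\neq0$ and $y\ne0$, then $\zeta y=\mu y$, and so $\mu>0$. Hence $\gamma$ is positive semidefinite.

The positive semidefinite square root of $\gamma$ is a real polynomial in $\gamma$. It is therefore an element $\kappa=\sum\kappa_{\pi\pi'}O_\pi\otimes O_{\pi'}$ with $\kappa^*=\kappa$ and $\kappa^2=\gamma$. The coefficient of $O_\rho\otimes O_{\rho'}$ in $\kappa^2$ is $H_{\rho\rho'}(t,t)$, which gives the stated values. Finally,
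$$\kappa_{\pi\pi'}^2\le\|\kappa\|^2=\langle\gamma,1\otimes1\rangle\le|\Pi|^{1/2}(t+1)^k .\qquad\square$$

### 5.2 An Upper Bound on the Residual

**Theorem 5.1.** *Let $D\ge3$ and $M\ge72mD$, and let $N$ be the number of variables of $F(P,M)$. If some $\xi\in[-1,1]^r$ satisfies $|P_j(\xi)|\le\eta$ for all $j$, then*
$$\operatorname{res}_D(F(P,M))\le\eta\,N^{50mD}.$$
*In particular, a solution of $P$ in $[-1,1]^r$ makes the relaxation at level $D$ feasible.*

*Proof.* Put $k=2D$, $\nu_0=M/2$ and $\nu_i=M/2+\xi_i$. Let $t_j=P_j^+(\nu)$ and $t_j'=P_j^-(\nu)$. Both numbers lie in $[M/2,N]$, and $|t_j-t_j'|\le\eta$. In particular, $L$ is defined and $t_j\ge2k$.

A Kronecker product of positive semidefinite matrices is positive semidefinite. So by Lemma 5.1, $L_0$ is nonnegative on the squares of functions of degree at most $M/4$. Also, $L_0$ takes values in $[0,1]$ on monomials of degree at most $M/2-1$.

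We first show that
$$L(p^2)\ge-\eta N^{18mk}\,|p|_1^2\qquad\text{for all }p\in\mathcal S_k,\tag{7}$$
where $|p|_1$ is the sum of the absolute values of the coefficients of $p$ in the monomial basis.

Set $f_{**}=1$ and $f_{\alpha*}=f_{*\beta}=0$. For tuples $\mathbf i$ over $A_j\cup\{*\}$ and $\mathbf j$ over $B_j\cup\{*\}$, both of length $k$, put $f_{\mathbf i\mathbf j}=\prod_uf_{i_uj_u}$. The product $f_{\mathbf i\mathbf j}f_{\mathbf i'\mathbf j'}$ vanishes unless $(\mathbf i,\mathbf i')$ and $(\mathbf j,\mathbf j')$ have the same pattern $\pi$. In that case it is the monomial of a matching of size $|\pi|$. By (6), the matrix of the functions $E(f_{\mathbf i\mathbf j}f_{\mathbf i'\mathbf j'})$ is thus
$$\Gamma_j=\sum_\pi\frac{O_\pi^{A_j}\otimes O_\pi^{B_j}}{(t_j)_{|\pi|}} .$$

Apply Lemma 5.3 with $t=t_j$, obtaining numbers $\kappa^j_{\pi\pi'}$ and polynomials $H^j_{\rho\rho'}$. The matrix
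$$Z_j=\sum_{\pi,\pi'}\kappa^j_{\pi\pi'}\,O^{A_j}_\pi\otimes O^{B_j}_{\pi'}$$
is symmetric, and its entries are functions of $x$ of degree at most $8k$. Lemmas 5.2 and 5.3, together with (2), give
$$Z_j^2=\sum_{\rho,\rho'}H^j_{\rho\rho'}\big(P_j^+(n(x)),P_j^-(n(x))\big)\,O^{A_j}_\rho\otimes O^{B_j}_{\rho'},$$
$$\Gamma_j=\sum_{\rho,\rho'}H^j_{\rho\rho'}(t_j,t_j)\,O^{A_j}_\rho\otimes O^{B_j}_{\rho'} .$$

Represent each tuple of matchings occurring in $p$ by one pair $(\mathbf i,\mathbf j)$ for each $j$. This identifies $p$ with a vector $\mathbf p$ of functions of $x$, each of degree at most $k$, such that $E(p^2)=\mathbf p^T(\Gamma_1\otimes\cdots\otimes\Gamma_m)\mathbf p$.

Let $Z=Z_1\otimes\cdots\otimes Z_m$. The entries of $Z\mathbf p$ have degree at most $9mk\le M/4$, so $L_0(\mathbf p^TZ^2\mathbf p)\ge0$. For $\boldsymbol\rho,\boldsymbol\rho'\in\Pi^m$, put
$$w_{\boldsymbol\rho\boldsymbol\rho'}=L_0\Big(\mathbf p^T\Big(\bigotimes_j O^{A_j}_{\rho_j}\otimes O^{B_j}_{\rho'_j}\Big)\mathbf p\Big).$$
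The argument of $L_0$ has degree at most $10mk$, and each entry of the middle matrix is a monomial or zero. Hence $|w_{\boldsymbol\rho\boldsymbol\rho'}|\le|p|_1^2$.

The polynomials $H^j$ contribute a further degree of at most $4mk$ in $n$. Since $14mk\le M$, Lemma 3.1 applies and yields
$$L_0(\mathbf p^TZ^2\mathbf p)-L(p^2)=\sum_{\boldsymbol\rho,\boldsymbol\rho'}\Big(\prod_jH^j_{\rho_j\rho'_j}(t_j,t_j')-\prod_jH^j_{\rho_j\rho'_j}(t_j,t_j)\Big)w_{\boldsymbol\rho\boldsymbol\rho'} .$$

We have $|\Pi|\le N^{2k}$ and $(\kappa^j_{\pi\pi'})^2\le N^{3k}$. On $[0,N]$, each $c^\rho_{\pi\pi'}$ and its derivative are at most $N^k$ in absolute value. Therefore each $H^j_{\rho\rho'}$ and its partial derivatives are at most $N^{13k}$ in absolute value on $[0,N]^2$. Each of the at most $N^{4mk}$ differences in the sum is then at most $m\eta N^{13mk}$ in absolute value. This proves (7).

Now let $\Lambda=L\circ\theta$. It is a functional on functions on $\{0,1\}^N$, since each $\theta(v)$ takes values in $\{0,1\}$. If $p=\sum_{|I|\le D}c_I\chi_I$, then $\theta(p)\in\mathcal S_k$ and
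$$|\theta(p)|_1^2\le(2N+1)^{2D}(N+1)^D\sum_Ic_I^2\le N^{6D}\sum_Ic_I^2 .$$
Let $U$ be the uniform average on $\{0,1\}^N$, so that $U(p^2)=\sum_Ic_I^2$, and put $\epsilon=\eta N^{42mD}$. By (7),
$$\Lambda'=\frac{\Lambda+\epsilon U}{1+\epsilon}\in\Omega_{N,D}.$$
By (5) and Lemma 3.2, $|q_C(\Lambda)|\le4\eta$ for every clause $C$, while $q_C(U)=1$. The residual of $\Lambda'$ is thus at most $(16N)^{1/2}(4\eta+\epsilon)\le\eta N^{50mD}$. □

## 6 The Complexity of Bounded-Degree Refutation

This section derives the three results announced in the Introduction.

### 6.1 Refutations over the Integers

A *straight-line program* is a sequence of integers $c_1,\dots,c_r$, where $c_1=1$ and each later term is specified as the sum, difference or product of two earlier terms. Some terms are designated as *outputs*. The program is given by its instructions, so its terms may have exponentially many digits.

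We associate with the program a system $P$ consisting of:

- the polynomial $\xi_1-1$;
- the polynomial $\xi_l-(\xi_i\circ\xi_j)$ for each instruction $c_l=c_i\circ c_j$;
- the polynomial $\xi_l$ for each output $c_l$.

The size $s$ of $P$ is $O(r)$.

**Proposition 6.1.** *Fix $d\ge3$. For a straight-line program with system $P$, let $M=C_ds^{8d}$ and $F=F(P,M)$. This formula can be constructed in polynomial time, and the following hold.*

*(i) If the outputs generate the unit ideal of a commutative ring $R$, then $F$ has a refutation of degree 3 over $R$.*

*(ii) If all outputs vanish in a field $K$ whose characteristic is zero or greater than $M$, then $F$ has no refutation of degree $d$ over $K$.*

*Proof.* From $P$ we derive $\xi_l-c_l$ for every $l$, by induction and in degree two. Sums and differences need only linear combinations. For a product we use
$$\xi_l-c_ic_j=(\xi_l-\xi_i\xi_j)+\xi_j(\xi_i-c_i)+c_i(\xi_j-c_j).\tag{8}$$
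We thus derive each output as a constant, and in case (i) we derive $1$. Theorem 2.1 then gives (i). In case (ii), the terms of the program form a solution of $P$ in $K$, and Theorem 4.1 applies. □

**Theorem 6.1.** *For every fixed $d\ge3$, it is coNP-hard to distinguish between the following two cases for a 3-CNF formula $F$:*

*(a) $F$ has a refutation of degree 3 over $\mathbb Z$;*

*(b) for some prime $p$, the formula $F$ has no refutation of degree $d$ over $\mathbb F_p$.*

*Hence it is coNP-hard to decide whether $F$ has a refutation of degree $d$ over $\mathbb Z$, and also to decide whether it has one over every field.*

*Proof.* Let $\phi$ be a 3-CNF formula in variables $y_1,\dots,y_h$ with at most $h$ clauses. By adding unused variables, we may assume that $h$ exceeds any given constant. Let $q_1,\dots,q_h$ be the first $h$ odd primes, and let $Q$ be their product. Define
$$w=-(2Q)^{2^h},\qquad w_i=w^{Q/q_i},\qquad X_i=w_i-1,\qquad Y_i=1+w_i+\cdots+w_i^{q_i-1}.$$
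Then $X_iY_i=w^Q-1$.

The outputs are $w^Q-1$ and one integer for each clause of $\phi$. That integer is the product of $Y_i$ over the positive literals $y_i$ of the clause and of $X_i$ over its negative literals $\bar y_i$. By repeated squaring, a straight-line program for these integers can be written in time polynomial in $h$. Let $F$ be its formula from Proposition 6.1. Since $M$ is polynomial in $h$, we may assume that $M<2^{h+1}$.

Suppose that a prime $p$ divides all the outputs. Then $p\nmid w$, so $p$ is none of the $q_i$. It divides at least one of $X_i$ and $Y_i$. It does not divide both, since $w_i\equiv1$ implies $Y_i\equiv q_i\pmod p$. Setting $y_i$ true exactly when $p\mid Y_i$ therefore satisfies every clause. Consequently, if $\phi$ is unsatisfiable, the outputs have greatest common divisor 1, and (a) holds by Proposition 6.1(i).

Now suppose that $\phi$ has a satisfying assignment. Let $e$ be the product of the $q_i$ for which $y_i$ is true, and let $e'=2^{h+1}e$. The cyclotomic polynomial $\Phi_{e'}$ satisfies $\Phi_{e'}(2Q)>1$. Let $p$ be a prime factor of this value.

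Then $p\nmid2Q$, so $p\nmid e'$, and hence $2Q$ has order exactly $e'$ modulo $p$. In particular, $p>2^{h+1}>M$. The number $(2Q)^{2^h}$ has order $2e$, and since $e$ is odd, $w$ has order $e$.

Thus $p\mid w^Q-1$, and $p\mid X_i$ exactly when $y_i$ is false. When $y_i$ is true, it follows that $p\mid Y_i$. So $p$ divides every output, and (b) holds by Proposition 6.1(ii).

The last assertion of the theorem follows because a refutation over $\mathbb Z$ gives one of the same degree over every field. □

### 6.2 Refutations over the Rationals

*Polynomial identity testing* (PIT) is the problem of deciding whether an arithmetic circuit over $\mathbb Z$ computes the zero polynomial. It is polynomial-time equivalent to deciding whether the output of a straight-line program is zero [1].

**Theorem 6.2.** *For every fixed $d\ge3$, deciding whether a 3-CNF formula has a refutation of degree $d$ over $\mathbb Q$ is polynomial-time Turing equivalent to PIT.*

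*Proof.* Take a straight-line program with one output. By Proposition 6.1, its formula has a refutation of degree $d$ over $\mathbb Q$ if and only if the output is nonzero. This reduces PIT to our problem.

For the converse we follow the algorithm of [7]. The derivable polynomials form the smallest subspace of the polynomials of degree at most $d$ that contains the axioms and is closed under multiplying its elements of degree less than $d$ by variables. This subspace is reached after at most $\binom{N+d}{d}$ rounds of multiplication and Gaussian elimination.

The computation uses polynomially many field operations and zero tests. Represent each rational number by a numerator and a denominator that are terms of a single, growing straight-line program. A field operation then adds a constant number of instructions, and a zero test is one call to PIT. □

Kabanets and Impagliazzo [14] proved that if PIT is in P, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic circuits of polynomial size. By Theorem 6.2, a deterministic polynomial-time test for rational refutations of degree 3 would have the same consequence.

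### 6.3 The Bit Size of Rational Refutations

**Theorem 6.3.** *There is a family of unsatisfiable 6-CNF formulas such that a member with $n$ variables has a refutation over $\mathbb Q$ of degree 6 with $n^{O(1)}$ monomials, while every refutation of it over $\mathbb Q$, of any degree, has bit size $2^{\Omega(n^{1/9})}$.*

*Proof.* Let $P$ consist of the $r+1$ polynomials
$$2\xi_1-1,\qquad\xi_{i+1}-\xi_i^2\quad(1\le i<r),\qquad\xi_r .$$
Put $D=r+1$, $M=72(r+1)^2$ and $F=F(P,M)$. Each $A_j$ and $B_j$ has $O(M^2)$ elements, so $F$ has $N=O(rM^4)=O(r^9)$ variables.

The point $\xi_i=2^{-2^{i-1}}$ satisfies every equation but the last, which it violates by $2^{-2^{r-1}}$. For large $r$, Theorem 5.1 gives
$$\operatorname{res}_{r+1}(F)\le2^{-2^{r-2}}.\tag{9}$$

Form $F^\oplus$ by replacing each variable $v$ by the exclusive or of two new variables $v'$ and $v''$. A clause $C$ becomes the $2^{|C|}$ clauses that exclude the assignments falsifying it. This is a 6-CNF formula in $n=2N$ variables.

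*Upper bound.* As in (8), the system $P$ has a rational refutation of degree two with $O(r)$ lines. By Theorem 2.1, $F$ has one of degree 3 with polynomially many lines. Substitute $v'+v''-2v'v''$ for each $v$. Each $p_C$ becomes the sum of the polynomials of its new clauses. Each Boolean axiom becomes a polynomial derivable in degree 4 from the new Boolean axioms. Each multiplication is simulated by a constant number of steps. The result is a refutation of $F^\oplus$ of degree 6 with polynomially many lines, and hence polynomially many monomials.

*Lower bound.* Consider a refutation of $F^\oplus$ of bit size $S<(4/3)^r$. We apply the standard random restriction for exclusive or, see [4]. Independently for each $v$, choose one of $v',v''$ at random and give it a random value. Replace the other by $v$ or $1-v$, so that their exclusive or equals $v$. Replace any variables $\bar v',\bar v''$ by the complementary values.

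A monomial that involves more than $r$ of the pairs $\{v',v''\}$ survives with probability at most $(3/4)^r$. There are at most $S$ monomials, so some restriction sends all such monomials to zero.

Under this restriction, every line becomes a function of degree at most $r$ on $\{0,1\}^N$. Every axiom becomes zero or some $p_C$ with $C\in F$. Every multiplication becomes a multiplication by $0$, $1$, $v$ or $1-v$.

Choose $\Lambda\in\Omega_{N,r+1}$ attaining the residual in (9), and use the seminorm of Lemma 1.1. Each axiom has seminorm at most $2^{-2^{r-3}}$. Multiplications do not increase the seminorm. A step $ap+bq$ increases the largest seminorm so far by a factor of at most $\max\{1,|a|+|b|\}$. The product of these factors over the whole refutation is at most $2^S$.

The last line has seminorm 1, so $S\ge2^{r-3}$. Every refutation therefore has bit size at least $\min\{(4/3)^r,2^{r-3}\}=2^{\Omega(n^{1/9})}$. □

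## 7 Two Examples

The first example shows that bounded-degree refutation can fail in exactly a few very large characteristics.

**Example 7.1.** Fix $d\ge3$. The Fermat number $2^{2^h}+1$ is the output of a straight-line program of length $h+3$. Let $F$ be the corresponding formula from Proposition 6.1, which has size polynomial in $h$.

Modulo any prime factor of the Fermat number, the order of 2 is $2^{h+1}$. For large $h$, all these prime factors therefore exceed $M$. It follows that $F$ has no refutation of degree $d$ over a field whose characteristic divides $2^{2^h}+1$, and has a refutation of degree 3 over every other field.

The second example concerns the relaxation itself. The feasible set of the exact formulation in [3] is a polytope with integral vertices, whereas a truncation may contain no rational point at all.

**Example 7.2.** Let $P=(\xi_2-\xi_1^2,\ 2\xi_1\xi_2-1)$, $D\ge3$ and $M=144D$. Put $\vartheta=2^{-1/3}$. Since $(\vartheta,\vartheta^2)$ solves $P$, Theorem 5.1 gives $\operatorname{res}_D(F(P,M))=0$.

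Let $\Lambda\in\Omega_{N,D}$ be any functional with zero residual. The polynomial $2\lambda_1^3-1$ is derivable in degree 3 by Theorem 2.1, so it has seminorm zero by Lemma 1.1. The Cauchy–Schwarz inequality gives
$$0=\Lambda\big((2\lambda_1^3-1)(\lambda_1-\vartheta)\big)=2\,\big\|(\lambda_1-\vartheta)(\lambda_1+\tfrac{\vartheta}{2})\big\|^2+\tfrac32\vartheta^2\,\|\lambda_1-\vartheta\|^2 .$$
Hence $\Lambda(\lambda_1)=2^{-1/3}$. The relaxation at level $D$ is feasible, but every feasible matrix has an irrational entry.

## 8 Conclusion and Future Research

We encoded arbitrary quadratic systems as 3-CNF formulas in a way that bounded-degree reasoning can use but cannot see through. As a result, the existence of a PC refutation of any fixed degree $d\ge3$ is coNP-hard to decide over $\mathbb Z$, and is equivalent to identity testing over $\mathbb Q$. For 6-CNF formulas, the bit size of rational refutations can be exponential even when their degree is constant. The last result rests on the SLS residual, which is at least $2^{-N}$ for the exact formulation of an unsatisfiable formula but can be doubly exponentially small after truncation.

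Several questions remain. We have not determined the exact complexity of the problem over $\mathbb Z$. Theorem 4.1 needs $M$ to grow exponentially with $d$, and it would be useful to have a polynomial dependence in large positive characteristic, as Theorem 5.1 provides for bounded real solutions. We have proved Theorem 6.3 only for clauses of width six. Finally, our hardness results concern polynomial calculus. They do not show that the truncated SLS problem is NP-hard, and they leave open how well its residuals can guide the search for minimal unsatisfiable subformulas.
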